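# The Sharp Bound on Total Inertia in Self-Adaptive Multi-Step Inertial Regularized Methods with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We remove the summability safeguard from the two multi-step inertial regularized methods of Jiang, Wang and Yao, and allow $N$ constant inertial coefficients of either sign and $N+1$ arbitrary starting points. Their problem class is retained: the lower-level mapping is Lipschitzian and is monotone on the feasible set, and the upper-level mapping is strongly monotone, hemicontinuous and generalized Lipschitzian. For the Tseng method, we give a necessary and sufficient condition on the coefficients for strong convergence on this class. For the subgradient extragradient method, the same condition is sufficient, and it is necessary outside an explicit part of the boundary. For both methods, every $N$ and every step-size parameter $\mu\in(0,1)$, we express the supremum of the sum of the coefficients through Jacobi theta functions. It is smaller than $(1-\mu)/2$ and approaches this value geometrically as $N\to\infty$.

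**Keywords:** hierarchical variational inequality problem; multi-step inertial method; strong convergence; counterexample; extremal polynomial

**MSC:** 47J25; 47H05; 65K15; 30C10

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A,F:H\to H$. Write $\mathrm{VI}(C,A)$ for the set of $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. We study the hierarchical variational inequality problem (HVIP)

$$\text{find }\hat x\in \mathrm{VI}(C,A)\text{ such that }\langle F\hat x,x-\hat x\rangle\ge0,\quad\forall x\in\mathrm{VI}(C,A). \tag{1}$$

In 2001, Alvarez and Attouch [1] proved that the proximal point method still converges when it is applied at $x_n+\alpha(x_n-x_{n-1})$ with $0\le\alpha<1/3$. For Tseng's method with step-size parameter $\mu\in(0,1)$, the results of Alves and Marcavillaca [2] and Boţ et al. [3] give the sufficient condition

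$$\alpha(1+\alpha)<\kappa(1-\alpha)^2,\qquad \kappa:=\frac{1-\mu}{1+\mu}, \tag{2}$$

where $0\le\alpha<1$.

Multi-step methods use the point

$$w_n=x_n+\sum_{i=1}^N\alpha_i(x_{n-i+1}-x_{n-i}). \tag{3}$$

In 2016, Liang et al. [4] studied them for minimization, allowed negative coefficients, and proposed an empirical bound on the *total inertia* $\sum_i\alpha_i$. In 2019, Dong et al. [5] treated nonexpansive mappings. In 2022, Iyiola and Shehu [6] gave sufficient conditions for a two-step proximal method with $0\le\alpha_1<1/3$ and $\alpha_2\le0$.

In 2021, Jiang, Wang and Yao [7] combined (3) with the regularized subgradient extragradient method (RSEGM) and the regularized Tseng extragradient method (RTEGM) of Hieu et al. They solved HVIP (1) for generalized Lipschitzian $F$. Their methods replace $\alpha_i$ by

$$\min\Big\{\alpha_i,\frac{\sigma_{i,n}}{\|x_{n-i+1}-x_{n-i}\|}\Big\},\qquad\sum_n\sigma_{i,n}<\infty. \tag{4}$$

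This safeguard turns the inertial term into a summable error.

In this paper, we determine how much inertia these methods tolerate without (4), under the hypotheses of [7] on $A$ and $F$ and for arbitrary starting points. Theorem 1 gives a condition for strong convergence, and Theorem 2 gives the counterexamples. Theorem 3 computes the supremum of the total inertia for every $N$ and $\mu$. For $N\ge2$ and small $\mu$, it exceeds $1/3$.

Several ideas are borrowed. Passing from an inequality on the unit circle to a quadratic Lyapunov function is the mechanism of Dahlquist's $G$-stability [8] and of the circle criterion in control theory; see [9] for related uses in optimization. Lemma 5 views both methods as hybrid proximal extragradient steps in the sense of Solodov and Svaiter [10]. Cortild and Peypouquet [11] used rotations to test one-step inertial conditions. The extremal polynomial in Section 5 is constructed by the classical elliptic-function method of Zolotarev and Akhiezer [12].

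## 2. Preliminaries

We use the conditions of [7].

**(CD1)** $A$ is $L$-Lipschitzian on $H$, and $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in C$.

**(CD2)** $F$ is hemicontinuous, and there are $\eta,K>0$ such that, for all $x,y\in H$,
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Fx-Fy\|\le K(\|x-y\|+1).$$

**(CD3)** $\mathrm{VI}(C,A)\ne\emptyset$.

**Lemma 1** (see [7, Section 2]). *Under (CD1)–(CD3), HVIP (1) has a unique solution $\hat x$. A point $\bar x\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ax,x-\bar x\rangle\ge0$ for all $x\in C$.*

**Lemma 2** (see [7, Lemma 4]). *Let $a_n,b_n\ge0$ and $\gamma_n\in(0,1)$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+b_n$, $\sum\gamma_n=\infty$ and $\sum b_n<\infty$. Then $a_n\to0$.*

Let $\mathbb T$ be the unit circle and $\|R\|_\infty=\max_{\mathbb T}|R|$. The next three facts are classical.

**Lemma 3.**

(i) *(Fejér–Riesz) A nonnegative cosine polynomial of degree at most $D$ equals $|h(e^{it})|^2$ for a real polynomial $h$ of degree at most $D$.*

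(ii) *(Bernstein) A polynomial $R$ of degree at most $D$ satisfies $\|R'\|_\infty\le D\|R\|_\infty$.*

(iii) *(Kirszbraun) A Lipschitzian mapping from a subset of a Hilbert space into a Hilbert space has a Lipschitzian extension to the whole space.*

For a real polynomial $R(z)=\sum_kR_kz^k$ and a sequence $\{u_n\}\subset H$, put $(Ru)_n=\sum_kR_ku_{n-k}$. A *quadratic form* on $H^D$ will mean a real linear combination of the inner products of its $D$ arguments.

**Lemma 4.** *Let $R^{(j)}$ be finitely many real polynomials of degree at most $D$, and let $c_j\in\mathbb R$ satisfy $\sum_jc_j|R^{(j)}|^2\ge0$ on $\mathbb T$. There is a quadratic form $W$ such that, for every sequence $\{u_n\}$,*
$$\sum_jc_j\|(R^{(j)}u)_n\|^2\ge W_{n+1}-W_n,\qquad W_n:=W(u_{n-1},\dots,u_{n-D}).$$
*Equality holds if $\sum_jc_j|R^{(j)}|^2=0$ on $\mathbb T$.*

**Proof.** By Lemma 3(i), it suffices to treat the case of equality. The left side is then $\sum_{k,l=0}^Dm_{kl}\langle u_{n-k},u_{n-l}\rangle$, where each diagonal of $(m_{kl})$ has sum zero. Take
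$$W(a_0,\dots,a_{D-1})=\sum_{k,l=0}^{D-1}\Big(\sum_{j=0}^{\min\{k,l\}}m_{k-j,l-j}\Big)\langle a_k,a_l\rangle.\qquad\square$$

Fix $\mu\in(0,1)$, and let $\kappa$ be as in (2). For $\alpha\in\mathbb R^N$, define

$$Q(z)=(1-z)\Big(1-\sum_{i=1}^N\alpha_iz^i\Big),\qquad G=1-Q,\qquad S=S_\alpha=\kappa+(1-\kappa)G. \tag{5}$$

The map $\alpha\mapsto S_\alpha$ is an affine bijection onto the real polynomials of degree at most $N+1$ with $S(0)=\kappa$ and $S(1)=1$. Moreover,

$$S'(1)=(1-\kappa)\Big(1-\sum_i\alpha_i\Big),\qquad 1-|S|^2=(1-\kappa)\big(1-|G|^2+\kappa|Q|^2\big). \tag{6}$$

**Definition 1.** *The vector $\alpha$ is admissible if every $z\in\mathbb T$ satisfies either $|S_\alpha(z)|<1$ or $S_\alpha(z)=1$.*

## 3. Multi-Step Inertial RSEGM and RTEGM with Constant Coefficients

In this section, we prove that admissible coefficients need no safeguard.

---

**Algorithm 1** (constant-inertia RSEGM) **and Algorithm 2** (constant-inertia RTEGM)

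**Initialization:** Take $\lambda_1>0$, $\mu\in(0,1)$, $\alpha\in\mathbb R^N$, points $x_{1-N},\dots,x_1\in H$, and numbers $\beta_n>0$ with

$$\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\beta_{n+1}/\beta_n\to1. \tag{7}$$

**Step 1.** Compute $w_n$ by (3).

**Step 2.** Compute
$$y_n=P_C[w_n-\lambda_n(Aw_n+\beta_nFw_n)],\qquad\nu_n=w_n-\lambda_n(Aw_n+\beta_nFw_n)-y_n.$$

**Step 3.** With $T_n=\{x\in H:\langle\nu_n,x-y_n\rangle\le0\}$, compute
$$x_{n+1}=\begin{cases}P_{T_n}[w_n-\lambda_n(Ay_n+\beta_nFw_n)]&\text{(Algorithm 1)},\\ y_n-\lambda_n(Ay_n-Aw_n)&\text{(Algorithm 2)}.\end{cases}$$
Set $\lambda_{n+1}=\min\{\lambda_n,\mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$ if $Aw_n\ne Ay_n$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Hence the numbers $\tau_n=\mu(\lambda_n^2/\lambda_{n+1}^2-1)\ge0$ are summable. Put
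$$d_n=w_n-y_n,\qquad e_n=x_{n+1}-y_n,\qquad v_n=d_n-e_n,$$
$$r_n=e_n+\mu d_n,\qquad\Gamma_n=\langle Fw_n,y_n-\hat x\rangle.$$

**Lemma 5.** *Under (CD1)–(CD3), both algorithms satisfy*
$$\|x_{n+1}-\hat x\|^2\le\|w_n-\hat x\|^2-\kappa\|v_n\|^2-\frac\kappa\mu\|r_n\|^2+\tau_n\|d_n\|^2-2\lambda_n\beta_n\Gamma_n.$$

**Proof.** For some $t_n\ge0$,
$$v_n=\lambda_n(Ay_n+\beta_nFw_n)+t_n\nu_n,\qquad\|e_n\|\le\lambda_n\|Aw_n-Ay_n\|.$$
For Algorithm 2, this holds with $t_n=1$. For Algorithm 1, it follows from the formula for the projection onto a half-space, the identity $y_n=P_{T_n}(y_n+\nu_n)$, and the nonexpansiveness of $P_{T_n}$.

Since $\langle\nu_n,y_n-\hat x\rangle\ge0$ and $\langle Ay_n,y_n-\hat x\rangle\ge0$, we get
$$\begin{aligned}\|w_n-\hat x\|^2-\|x_{n+1}-\hat x\|^2&=\|d_n\|^2-\|e_n\|^2+2\langle v_n,y_n-\hat x\rangle\\&\ge\|d_n\|^2-\|e_n\|^2+2\lambda_n\beta_n\Gamma_n.\end{aligned}$$
Expanding the squares shows that
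$$\|d_n\|^2-\|e_n\|^2=\kappa\|v_n\|^2+\frac\kappa\mu\|r_n\|^2+\frac1\mu\big(\mu^2\|d_n\|^2-\|e_n\|^2\big).$$
By the step-size rule, the last term is at least $-\tau_n\|d_n\|^2$. □

**Lemma 6.** *Under (CD1)–(CD3), for each $\varepsilon>0$ there is $\Lambda>0$ such that, for all large $n$,*
$$\frac2\eta\Gamma_n\ge\|w_n-\hat x\|^2-\Lambda\|d_n\|^2-\varepsilon.$$

**Proof.** Put $p_n=\|w_n-\hat x\|$. By (CD2),
$$\Gamma_n\ge\eta p_n^2-K(p_n+1)\|d_n\|+\langle F\hat x,y_n-\hat x\rangle.$$
If the lemma fails, there are indices $n=n_j\to\infty$ with

$$\frac\eta2\big(p_n^2+j\|d_n\|^2+\varepsilon\big)<K(p_n+1)\|d_n\|-\langle F\hat x,y_n-\hat x\rangle. \tag{8}$$

The right side is at most $\frac\eta4p_n^2+c(1+\|d_n\|^2)$ for a constant $c$. Along these indices, therefore, $p_n$ is bounded and $d_n\to0$. We may assume that $y_n\rightharpoonup\bar x\in C$. For $x\in C$,
$$\langle Ax,x-y_n\rangle\ge\langle Ay_n,x-y_n\rangle\ge\langle d_n/\lambda_n+Ay_n-Aw_n-\beta_nFw_n,\,x-y_n\rangle\to0.$$
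Thus $\bar x\in\mathrm{VI}(C,A)$ by Lemma 1. The right side of (8) tends to $-\langle F\hat x,\bar x-\hat x\rangle\le0$, a contradiction. □

**Theorem 1.** *Assume (CD1)–(CD3) and (7). If $\alpha$ is admissible, then Algorithms 1 and 2 converge strongly to $\hat x$ from all starting points.*

**Proof.** Let $u_n=x_{n+1}-\hat x$, $D=\deg S$ and $U_n=\sum_{k=1}^D\|u_{n-k}\|^2$. By (3) and (5),
$$(Gu)_n=w_n-\hat x,\qquad(Qu)_n=-v_n.$$
The positive constants $c_1,\dots,c_5$ below do not depend on $n$ or $\varepsilon$.

By Lemma 3(i), $|S|^2+|h|^2=1$ on $\mathbb T$ for a real polynomial $h$ of degree at most $D$. Lemma 4 gives a quadratic form $V$ with

$$V_{n+1}-V_n=\|u_n\|^2-\|(Su)_n\|^2-\|(hu)_n\|^2. \tag{9}$$

Identity (9) holds for every sequence. Apply it to the sequence $\tilde u$ obtained by replacing $u_k$ by zero for $k\ge n$. Summation gives $V_n\ge\sum_{k=n}^{n+D-1}\|(S\tilde u)_k\|^2$. These $D$ vectors are obtained from $u_{n-1},\dots,u_{n-D}$ by a triangular matrix whose diagonal entries equal the leading coefficient of $S$. Consequently,
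$$c_1U_n\le V_n\le c_2U_n.$$

As in (6),
$$\|u_n\|^2-\|(Su)_n\|^2=(1-\kappa)\big(\|u_n\|^2-\|w_n-\hat x\|^2+\kappa\|v_n\|^2\big).$$
Since $A$ and $F$ grow at most linearly, $\|d_n\|^2=O(1+U_n)$. Also $(1+\mu)d_n=v_n+r_n$, so $\|d_n\|^2\le2\|v_n\|^2+2\|r_n\|^2$.

Fix $\varepsilon>0$ and put $\gamma_n=(1-\kappa)\eta\lambda_n\beta_n$. This sequence also satisfies (7). Lemmas 5 and 6 and (9) give, for large $n$,

$$\begin{aligned}V_{n+1}\le{}&V_n-\|(hu)_n\|^2-(c_3-2\Lambda\gamma_n)\|r_n\|^2\\&-\gamma_n\big(\|(Gu)_n\|^2-2\Lambda\|(Qu)_n\|^2\big)+\varepsilon\gamma_n+c_4\tau_n(1+U_n).\end{aligned} \tag{10}$$

By admissibility, $G=1$ and $Q=0$ at every zero of $h$ on $\mathbb T$. Compactness therefore gives $B>0$ such that
$$|G|^2-2\Lambda|Q|^2+B|h|^2\ge\frac12=\frac1{2D}\sum_{k=1}^D|z^k|^2\quad\text{on }\mathbb T.$$
By Lemma 4, there is a quadratic form $W$ with
$$\|(Gu)_n\|^2-2\Lambda\|(Qu)_n\|^2\ge\frac{U_n}{2D}-B\|(hu)_n\|^2+W_{n+1}-W_n.$$
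Set $E_n=V_n+\gamma_{n-1}W_n$. For large $n$, we have $B\gamma_n\le1$ and $2\Lambda\gamma_n\le c_3$, so (10) gives
$$E_{n+1}\le E_n+(\gamma_n-\gamma_{n-1})W_n-\frac{\gamma_nU_n}{2D}+\varepsilon\gamma_n+c_4\tau_n(1+U_n).$$

Here $W_n=O(U_n)$ and $\gamma_n-\gamma_{n-1}=o(\gamma_n)$. For large $n$, it follows that $c_1U_n/2\le E_n\le2c_2U_n$ and

$$E_{n+1}\le(1-c_5\gamma_n)E_n+\varepsilon\gamma_n+c_4\tau_n(1+2E_n/c_1),\qquad c_5=\frac1{8Dc_2}. \tag{11}$$

By (11), the quantity $\max\{E_n,\varepsilon/c_5,1\}$ grows at step $n$ by a factor of at most $1+O(\tau_n)$. Hence $\{E_n\}$ is bounded, and the last term of (11) is summable.

Lemma 2, applied to $\max\{E_n-\varepsilon/c_5,0\}$, now gives $\limsup U_n\le2\varepsilon/(c_1c_5)$. Since $\varepsilon$ is arbitrary, $x_n\to\hat x$. □

**Remark 1.** The initialization in [7] is the case $x_{1-N}=\dots=x_0$. Conditions (7) are weaker than those in [7]. They allow $\beta_n=n^{-p}$ for $0<p\le1$, in place of $1/2<p<1$.

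## 4. Counterexamples

Every vector that is not admissible falls under at least one case of the next theorem. We regard $\mathbb C$ as the Euclidean plane.

**Theorem 2.** *Fix $\mu\in(0,1)$, $\lambda_1>0$ and a sequence satisfying (7). In each case below, there are a problem satisfying (CD1)–(CD3), with $F$ linear and $\hat x=0$, and starting points $x_{1-N},\dots,x_1$, such that $\|x_n\|\ge1$ for all $n$.*

(i) *If $\|S_\alpha\|_\infty>1$, this holds for both algorithms, with $H=\mathbb R^2$.*

(ii) *If $S_\alpha(\zeta)\in\mathbb T\setminus\{1,-1\}$ for some $\zeta\in\mathbb T$, it holds for both algorithms, with $H$ separable.*

(iii) *If $S_\alpha(\zeta)=-1$ for some $\zeta\in\mathbb T$, it holds for Algorithm 2, with $H=\mathbb R^2$.*

**Proof.** Write $\lambda=\lambda_1$. For $\zeta\in\mathbb T$, put $g=G(\zeta)$. If $x_{k+1}=\zeta^{-k}$ for $-N\le k<n$, then $w_n=g\zeta^{-n}$.

(i) Choose $\zeta$ with $|S(\zeta)|>1$. Since $\operatorname{Im}G$ has finitely many zeros on $\mathbb T$, we may assume that $g=g_1+ig_2$ with $g_2\ne0$. By (6),

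$$\mu(|g|^2-g_1)>1-g_1. \tag{12}$$

There is $t\in\mathbb R$ such that

$$c:=\operatorname{Re}[g(1+it)]-1>0,\qquad|t|\le\mu|g(1+it)-1|. \tag{13}$$

Indeed, if $g_1>1$, take $t=0$. Otherwise, at $t=(g_1-1)/g_2$ we have $c=0$, and (12) makes the second inequality strict. A small change of $t$ then gives (13).

Put $y=1/(1+it)$. Then
$$|g|>|y|,\qquad\operatorname{Re}(y/g)>0,\qquad1-y=ity,\qquad g-1=(c+i\omega)y$$
for some $\omega\in\mathbb R$. Define
$$C=\{x\in\mathbb C:|x|\le|y|\},\qquad\lambda Ax=\phi(|x|)x,\qquad Fx=\varepsilon(y/g)x.$$
Here $0<\varepsilon\lambda\sup_n\beta_n<c$. The continuous function $\phi$ equals $i\omega$ on $[0,|y|]$, equals $1-(1+c)y/g$ on $[|g|,\infty)$, and is affine in between. Conditions (CD1)–(CD3) hold, and $\hat x=0$.

Suppose that $w_n=g\zeta^{-n}$ and $\lambda_n=\lambda$. Direct substitution gives
$$y_n=y\zeta^{-n},\qquad\nu_n=(c-\varepsilon\lambda\beta_n)y_n,\qquad\lambda(Aw_n-Ay_n)=(1-y)\zeta^{-n}.$$
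The last vector is orthogonal to $\nu_n$, so both algorithms return $x_{n+1}=\zeta^{-n}$. By (13), $|1-y|\le\mu|g-y|$, so $\lambda_{n+1}=\lambda$. Induction proves (i).

(ii) Put $y^0=(1+S(\zeta))/2=(1+\mu g)/(1+\mu)\ne0$. Since $|S(\zeta)|=1$ and $S(\zeta)\ne1$, we have $g-1=i\omega y^0$ for a real $\omega\ne0$. Thus
$$g/y^0=1+i\omega/(1+\mu).$$
This number is not real, so there is $f\in\mathbb C$ with $\operatorname{Re}f>0$ and $\operatorname{Re}(fg\overline{y^0})<0$. Let
$$y(t)=y^0-\frac{tfg}{i\omega},\qquad\varphi(t)=\mu^2|g-y(t)|^2-|1-y(t)|^2.$$
Then $\varphi(0)=0$ and $\varphi'(0)=-2\mu\operatorname{Re}(fg\overline{y^0})>0$.

Let $\{\mathbf e_n\}_{n\in\mathbb Z}$ be an orthonormal basis of $\ell^2$, and choose $|y^0|<R<|g|$. Define
$$H=\mathbb C\oplus\ell^2\oplus\ell^2,\qquad C=\{(a,b,0):|a|\le R\},\qquad F(a,b,c)=\varepsilon(fa,b,c).$$
Put $t_n=\varepsilon\lambda\beta_{\max\{n,1\}}$ and
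$$x_{n+1}=(\zeta^{-n},0,t_n\mathbf e_n)\quad(n\ge-N),\qquad y_n=(y(t_n)\zeta^{-n},t_n\mathbf e_n,0)\quad(n\ge1).$$
Define $w_n$ by (3). For small $\varepsilon>0$ and all $n\ge1$, we have $y_n\in C$ and

$$\mu^2\|w_n-y_n\|^2-\|x_{n+1}-y_n\|^2\ge\varphi(t_n)-2t_n^2\ge0. \tag{14}$$

We now construct $A$ so that

$$\lambda Ay_n=w_n-x_{n+1}-\lambda\beta_nFw_n,\qquad\lambda Aw_n=w_n-y_n-\lambda\beta_nFw_n. \tag{15}$$

The ratios $t_{n+1}/t_n$ are bounded above and away from zero. Hence the first prescribed value has the form $(i\omega y(t_n)\zeta^{-n},0,\psi_n)$ with $\|\psi_n\|=O(t_n)$. Since $\|y_n-y_k\|\ge\max\{t_n,t_k\}$ for $n\ne k$, Lemma 3(iii) gives a Lipschitzian $\psi:H\to\ell^2$ with $\psi(y_n)=\psi_n$. For $x=(a,b,0)\in C$, set
$$\lambda Ax=(i\omega a,0,\psi(x)).$$
Then $\langle Ax-Ax',x-x'\rangle=0$ on $C$, and $0\in\mathrm{VI}(C,A)$. Since $F0=0$, we have $\hat x=0$.

The second prescribed value in (15) is $((g-y^0)\zeta^{-n},0,0)+O(t_n)$. Its main term is a fixed linear function of $w_n$. For $k<n$, consider the last nonzero coordinate of the third component of $w_n$, and the first nonzero coordinate of that of $w_k$. In each of these two coordinates the other vector vanishes. Therefore $\|w_n-w_k\|\ge c'\max\{t_n,t_k\}$ for a constant $c'>0$.

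It follows that $A$ is Lipschitzian on $\{w_n\}$. This set is bounded and has positive distance from $C$, so $A$ is Lipschitzian on $C\cup\{w_n\}$. Extend it to $H$ by Lemma 3(iii).

By (15), Step 2 returns $y_n$ with $\nu_n=0$, and both versions of Step 3 return $x_{n+1}$. Finally, $\lambda(Aw_n-Ay_n)=x_{n+1}-y_n$, so (14) keeps the step size equal to $\lambda$.

(iii) Here $g=-1/\mu$. Take $H=\mathbb C$, $C=\{0\}$, $\lambda A=-\mu I$ and $F=I$. Algorithm 2 keeps $\lambda_n=\lambda$ and returns $x_{n+1}=-\mu w_n=\zeta^{-n}$. □

**Definition 2.** *For fixed $\mu$, the vector $\alpha$ is safe for an algorithm if $x_n\to\hat x$ for every problem satisfying (CD1)–(CD3), every sequence satisfying (7), every $\lambda_1>0$ and all starting points.*

Theorems 1 and 2 give the following characterization.

**Corollary 1.** *A vector is safe for Algorithm 2 if and only if it is admissible. The same holds for Algorithm 1, except possibly when $\|S_\alpha\|_\infty=1$ and $S_\alpha(\mathbb T)\cap\mathbb T=\{1,-1\}$.*

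**Remark 2.** We do not decide this exceptional case, and it does not affect Section 5. The counterexamples use the free choice of $N+1$ starting points, the self-adaptive step size, and the fact that (CD1) requires monotonicity only on $C$. We do not claim necessity when $A$ is monotone on all of $H$, or when $\lambda_1\le\mu/L$ is imposed.

## 5. The Sharp Bound on Total Inertia

Let $\Sigma_N(\mu)$ be the supremum of $\sum_i\alpha_i$ over the safe vectors in $\mathbb R^N$.

For $\alpha=0$, we have $S_0(z)=\kappa+(1-\kappa)z$. If $\|S_\alpha\|_\infty\le1$ and $0\le t<1$, then

$$|S_{t\alpha}|=|tS_\alpha+(1-t)S_0|<1\quad\text{on }\mathbb T\setminus\{1\}. \tag{16}$$

By Theorem 1, Theorem 2(i) and (6), both algorithms therefore have the same value

$$\Sigma_N(\mu)=1-\frac1{1-\kappa}\min_{S\in\mathcal S}S'(1), \tag{17}$$

where $\mathcal S$ is the set of real polynomials of degree at most $N+1$ with $S(0)=\kappa$ and $S(1)=\|S\|_\infty=1$.

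For $0<q<1$, we use the Jacobi theta functions
$$\vartheta_1(u)=2\sum_{k\ge0}(-1)^kq^{(k+1/2)^2}\sin(2k+1)u,\qquad\vartheta_3(u)=1+2\sum_{k\ge1}q^{k^2}\cos2ku.$$
Put $b=\ln(1/q)$ and $\Omega=(\pi+ib)/2$. We recall the following facts from [13, Chapter 21]. The zeros of $\vartheta_1$ and $\vartheta_3$ are simple and lie at $0$ and $\Omega$, respectively, modulo the lattice $\pi\mathbb Z+ib\mathbb Z$. With the minus sign for $j=1$ and the plus sign for $j=3$,

$$\vartheta_j(u+\pi)=\pm\vartheta_j(u),\qquad\vartheta_j(u+ib)=\pm q^{-1}e^{-2iu}\vartheta_j(u). \tag{18}$$

Furthermore,

$$\vartheta_1(u+\Omega)=q^{-1/4}e^{-iu}\vartheta_3(u),\qquad\vartheta_3(u+\Omega)=iq^{-1/4}e^{-iu}\vartheta_1(u). \tag{19}$$

With $p=e^{-\pi^2/b}$, Poisson summation gives

$$\vartheta_3(\pi x)=\sqrt{\frac\pi b}\sum_{k\in\mathbb Z}p^{(k+x)^2},\qquad\vartheta_1(\pi x)=\sqrt{\frac\pi b}\sum_{k\in\mathbb Z}(-1)^kp^{(k+x-1/2)^2}. \tag{20}$$

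Set $m=N+2$ and $a=\pi/(2m)$. The ratio $\vartheta_3(2a)/\vartheta_3(0)$ is continuous in $q$ and lies in $(0,1)$. It tends to $1$ as $q\to0$ and, by (20), to $0$ as $q\to1$. Fix any $q$ satisfying

$$\Big(\frac{\vartheta_3(\pi/m)}{\vartheta_3(0)}\Big)^m=\kappa, \tag{21}$$

and put $\ell_j=\vartheta_j'(a)/\vartheta_j(a)$ for $j=1,3$.

**Lemma 7.** *There is $S_*\in\mathcal S$ with $S_*'(1)=m\ell_3/(\ell_3-\ell_1)$. There are also smooth real functions $\Phi$ and $\chi$ on $[0,2\pi]$, with $\Phi(0)=0$, $\Phi(2\pi)=N\pi$ and $\chi(0)=1$, such that*

$$e^{-imt/2}S_*(e^{it})=\begin{cases}\chi\cos\Phi-i\sin\Phi,&N\text{ even},\\ \cos\Phi-i\chi\sin\Phi,&N\text{ odd}.\end{cases} \tag{22}$$

**Proof.** *An elliptic change of variable.* Let $f_j(u)=\vartheta_j(a-u)/\vartheta_j(a+u)$. By (18) and (19), these functions have period $\pi$ and satisfy
$$f_j(u+ib)=e^{4ia}f_j(u),\qquad f_1(u+\Omega)=-e^{2ia}f_3(u),\qquad f_3(u+\Omega)=-e^{2ia}f_1(u).$$
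Since $4am=2\pi$, the functions
$$Z=f_1/f_3,\qquad Y=f_3^{-m},\qquad\tilde Y=(-1)^{m+1}f_1^m$$
are elliptic, and
$$Z(-u)=1/Z(u),\qquad Z(\Omega-u)=Z(u),\qquad Y(\Omega-u)=\tilde Y(u).$$

The function $Z$ has order two, with zeros $a,\Omega-a$ and poles $-a,\Omega+a$. Hence every elliptic function invariant under $u\mapsto\Omega-u$ is a rational function of $Z$. The zeros of $Z'$ are the four solutions of $2u\equiv\Omega$. They are simple, and none lies on the real or the imaginary axis. As $Z(0)=1$ and $Z(a)=0$, the function $Z$ decreases from $+\infty$ to $-\infty$ on $(-a,\pi-a)$.

For real $s$, we have $f_j(-is)=\exp(2i\arg\vartheta_j(a+is))$. As $s$ runs from $0$ to $b$, the argument of $\vartheta_3(x+is)$ changes by $-2x$ for $|x|<\pi/2$. That of $\vartheta_1(x+is)$ changes by $\pi-2x$ for $0<x<\pi$. Indeed, (18) gives these values modulo $2\pi$, the changes are continuous in $x$, and $\vartheta_3(is)$ and $\vartheta_1(\pi/2+is)$ are positive.

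Thus $Z(-is)$ and $Y(-is)$ both have modulus one, and both arguments increase by $2\pi$ over $[0,b]$. The argument of $Z(-is)$ has nonvanishing derivative.

*A weight between $-1$ and $1$.* Let $R=Z'/Z$ and $X=Z+Z^{-1}-2$. Then $R(-u)=R(u)$ and $R(\Omega-u)=-R(u)$. So $R^2$ is a rational function of $Z$, invariant under $Z\mapsto1/Z$, whose only poles are double poles at $0$ and $\infty$. Therefore
$$R^2=k_0^2X^2+2k_2X+k_1^2,\qquad k_0=Z'(a)<0,\quad k_1=Z'(0)<0,$$
for a constant $k_2$. On the real and imaginary axes, $R$ is real, and on their union $X$ takes every real value. The quadratic is thus nonnegative on $\mathbb R$, and $k_2\le k_0k_1$. Put
$$\sigma=\frac{k_0X+k_1}R.$$
This function is even, changes sign under $u\mapsto\Omega-u$, and satisfies $\sigma(0)=\sigma(\pm a)=1$. On the imaginary axis, $X\le0$, so
$$R^2(1-\sigma^2)=2(k_2-k_0k_1)X\ge0.$$
Hence $-1\le\sigma\le1$ there.

*The polynomial.* The elliptic function
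$$\Psi=\frac{1+\sigma}2\,Y+\frac{1-\sigma}2\,\tilde Y$$
is invariant under $u\mapsto\Omega-u$. So $\Psi=S_*(Z)$ for a rational function $S_*$, which is real on the real line.

The poles of $\sigma$ are at most simple and lie at the zeros of $Z'$, where $Y-\tilde Y$ vanishes. The poles of $Y$ and $\tilde Y$ are poles of $Z$. Hence $S_*$ is a polynomial. At the simple pole $u=-a$ of $Z$, the function $Y$ is regular, $\tilde Y$ has a pole of order $m$, and $1-\sigma$ vanishes. Thus $\deg S_*\le m-1=N+1$.

On the imaginary axis, $\Psi$ is a convex combination of two numbers of modulus one, so $\|S_*\|_\infty\le1$. Also $S_*(0)=Y(a)=\kappa$ by (21), and $S_*(1)=Y(0)=1$. Since $\sigma'(0)=0$,
$$S_*'(1)=\frac{Y'(0)}{Z'(0)}=\frac{m\ell_3}{\ell_3-\ell_1}.$$

Finally, write $Z(-is)=e^{it}$, $Y(-is)=e^{i(mt/2-\Phi(t))}$ with $\Phi(0)=0$, and $\chi(t)=\sigma(-is)$. Then $\Phi(2\pi)=m\pi-2\pi=N\pi$. Formula (22) follows from $Y\tilde Y=(-1)^{m+1}Z^m$. □

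**Theorem 3.** *For Algorithms 1 and 2, every $N\ge1$ and every $\mu\in(0,1)$,*

$$\Sigma_N(\mu)=1-\frac{(N+2)(1+\mu)}{2\mu}\cdot\frac{\ell_3}{\ell_3-\ell_1}<\frac{1-\mu}2, \tag{23}$$

*where $\ell_1,\ell_3$ are computed with $q$ from (21). For fixed $\mu$, as $N\to\infty$,*

$$\frac{1-\mu}2-\Sigma_N(\mu)\sim\frac{4\mu^2}{1+\mu}\Big(\frac{1-\mu}{1+\mu}\Big)^{N+1}. \tag{24}$$

*For fixed $N$,*

$$\lim_{\mu\to0}\Sigma_N(\mu)=\frac{\cos\frac\pi{N+2}}{1+\cos\frac\pi{N+2}}. \tag{25}$$

**Proof.** *The formula in (23).* By (17), we must show that $S'(1)\ge S_*'(1)$ for all $S\in\mathcal S$. By (16), we may assume that $|S|<1$ on $\mathbb T\setminus\{1\}$. Write
$$e^{-imt/2}S(e^{it})=J(t)-iI(t)$$
with $I,J$ real. Then $J(0)=1$, $I(0)=J'(0)=0$, and
$$I'(0)=\frac m2-S'(1),\qquad\Phi'(0)=\frac m2-S_*'(1).$$

Since $S(0)=S_*(0)$, the function $e^{-imt/2}(S-S_*)(e^{it})$ contains only the frequencies $-N/2,-N/2+1,\dots,N/2$. Each of its real and imaginary parts therefore either vanishes identically or has at most $N$ zeros in $[0,2\pi)$, counted with multiplicity.

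Let $N$ be even, and suppose that $I'(0)>\Phi'(0)$. The function $I-\sin\Phi$ vanishes at $0$ and is positive just to the right of $0$. For $1\le j\le N$, it has sign $(-1)^j$ at the first point where $\Phi=(j-\frac12)\pi$. It therefore has at least $N+1$ zeros, which contradicts (22).

Let $N$ be odd, and suppose that $|I'(0)|>|\Phi'(0)|$. From $I^2+J^2\le1$, we get $J''(0)\le-I'(0)^2$. So $J-\cos\Phi$ has a double zero at $0$ and is negative just to the right of $0$. For $1\le j\le N-1$, it has sign $(-1)^{j+1}$ at the first point where $\Phi=j\pi$. Again there are at least $N+1$ zeros, a contradiction.

Thus $|I'(0)|\le|\Phi'(0)|$ for odd $N$. Taking $S=S_0$ gives $|\Phi'(0)|>m/2-1$, while Lemma 3(ii) gives $\Phi'(0)\ge1-m/2$. Hence $\Phi'(0)>0$. For both parities we conclude that $I'(0)\le\Phi'(0)$, as required.

*Proof of (24).* Put $\rho=p^{1/m}$ and $\delta=\rho^{-1}-\rho$. By (20) and (21),
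$$\kappa=\rho\Big(\frac{\sum_kp^{k^2}\rho^{2k}}{\sum_kp^{k^2}}\Big)^m.$$
The quotient is at least one, so $\rho\le\kappa$. It is then $1+O(\kappa^{m-2})$. Hence $\rho=\kappa(1+O(m\kappa^m))$ and $p\sim\kappa^m$. Expanding once more gives $\kappa=\rho(1+mp\delta^2)+O(m^2p^2)$, and so
$$\mu=\frac{1-\kappa}{1+\kappa}=\frac{1-\rho}{1+\rho}(1-2mp\delta)+O(m^2p^2).$$

Logarithmic differentiation of (20) at $x=1/(2m)$ gives
$$\frac{\pi\ell_3}{2\ln p}=\frac1{2m}-p\delta+O(p^2),\qquad\frac{\pi\ell_1}{2\ln p}=\frac1{2m}-\frac{1+\rho}{2(1-\rho)}+O(p^2).$$
Therefore
$$S_*'(1)=\frac{1-\rho}{1+\rho}\Big(1-2mp\delta+\frac{2p(1-\rho)^2}\rho\Big)+O(m^2p^2).$$
Subtracting, we obtain $S_*'(1)-\mu\sim2\mu(1-\kappa)^2\kappa^{N+1}$. Together with (17) and $1-\kappa=2\mu/(1+\mu)$, this proves (24). Since $\Sigma_N(\mu)$ is nondecreasing in $N$, the strict inequality in (23) follows for every $N$.

*Proof of (25).* As $\mu\to0$, Equation (21) forces $q\to0$. The theta series give
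$$1-\kappa\sim4mq\sin^22a,\qquad\ell_3\sim-4q\sin2a,\qquad\ell_1\to\cot a.$$
Thus $S_*'(1)/(1-\kappa)\to\tan a/\sin2a=1/(1+\cos2a)$. □

For nonnegative coefficients, as used in [7], the criterion reduces to one inequality.

**Corollary 2.** *Let $\alpha_i\ge0$ and $s=\sum_i\alpha_i$. For either algorithm, $\alpha$ is safe if and only if $s<1$ and*

$$s^2+\sum_{i=1}^N(2i-1)\alpha_i\le\kappa(1-s)^2. \tag{26}$$

*In particular, a safe nonnegative vector has $s\le\Sigma_1(\mu)$.*

**Proof.** Put $z=e^{it}$, $P=\sum_k\alpha_kz^k$ and $D_k(t)=1+2\sum_{j=1}^{k-1}\cos jt$. By (6),

$$1-|S|^2=(1-\kappa)|1-z|^2\,\Pi(t),\qquad\Pi=\kappa|1-P|^2-|P|^2-\sum_k\alpha_kD_k. \tag{27}$$

Condition (26) says that $\Pi(0)\ge0$. It is necessary by Theorem 2(i), and $s<1$ is necessary by (23).

Conversely, let $s<1$ and $0<t<2\pi$. Then $|1-P|\ge1-s$, $|P|\le s$ and $D_k(t)\le2k-1$. The first inequality is strict if $\alpha_1>0$, and the last is strict for $k\ge2$. So $\Pi(t)>\Pi(0)$ unless $\alpha=0$, in which case $\Pi\equiv\kappa$. Hence (26) implies admissibility. Finally, if $\alpha$ satisfies (26), so does the one-step coefficient $s$. □

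**Remark 3.** The total inertia limits the gain in speed on slowly converging problems. Let $\alpha$ be safe, with sum $s$. Take $H=C=\mathbb R$, $\lambda_1Ax=\delta x$ and $Fx=\eta x$, with $\delta,\eta>0$ small. Both algorithms become
$$x_{n+1}=\big(1-\delta+\delta^2-(1-\delta)\lambda_1\eta\beta_n\big)w_n.$$
Since $G'(1)=1-s$, the limiting recurrence has a characteristic root $1-\delta/(1-s)+O(\delta^2)$.

Perron's theorem [14, Section 8.2] applies to a linear recurrence whose coefficients converge and whose last coefficient never vanishes. It states that the modulus of each limiting characteristic root equals $\limsup|x_n|^{1/n}$ for some solution. To first order in $\delta$, inertia therefore improves the worst-case exponential rate here by a factor of at most $1/(1-s)<2/(1+\mu)$, whatever $N$ is.

## 6. Numerical Examples

**Example 1.** The experiments in [7] use $\mu=0.6$, so that $\kappa=1/4$, and $\alpha_i=0.1$. Table 1 applies Corollary 2 to these coefficients when the safeguard (4) is removed.

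**Table 1.** Condition (26) for the parameters of [7].

| $N$ | Left side | Right side | Safe |
|---|---|---|---|
| 1 | 0.11 | 0.2025 | yes |
| 2 | 0.44 | 0.16 | no |
| 3 | 0.99 | 0.1225 | no |

**Example 2.** For $\mu=0.6$, Corollary 2 gives $\Sigma_1=2/\sqrt3-1\approx0.155$. For $N=2$, Equation (21) has the solution $q\approx0.203$, and $\Sigma_2\approx0.188$. No number of steps reaches $0.2$.

For $\alpha=(0.22,-0.04)$, Formula (27) gives
$$\Pi(t)=0.04\cos^2t-0.0168\cos t+0.0125>0.$$
This vector is safe, and its total inertia $0.18$ exceeds that of every safe nonnegative vector of any length.

## 7. Conclusions

We studied the methods of [7] with constant inertial coefficients and arbitrary starting points, on the class (CD1)–(CD3). Our results extend those of [7], and show the limits of the extension, in the following ways:

(i) For admissible coefficients, the safeguard (4) can be removed and the conditions on $\{\beta_n\}$ can be weakened to (7).

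(ii) Admissibility is necessary for the Tseng method. It is necessary for the subgradient extragradient method apart from the boundary case left open in Corollary 1.

(iii) For both methods, the supremum of the safe total inertia is given by (23). Additional steps increase it only if negative coefficients are allowed, and it always stays below $(1-\mu)/2$.
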